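\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}

\title{Minimax Rates for Probable Domain Generalization\\ via Debiased Quantile Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile risk minimization (QRM) asks for the predictor whose risk on a random domain has the smallest $\alpha$-quantile. For $m$ training domains, $n$ samples in each and VC dimension $d$, existing guarantees lose an amount $\eps$ in the quantile level and at least order $\sqrt{d/n}$ in the risk. We prove a stronger uniform bound for a debiased estimator, together with a matching lower bound for every class with $d\ge2$. Once $m$ exceeds its necessary size by logarithmic factors, the minimax loss in risk is of order
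\[
\min\left\{1,\ \frac{\log^2(1/\eps)}{\sqrt{nL}\,\min\bigl\{L,\ \log\frac{1}{\min\{1-\alpha,\eps\}}\bigr\}}\right\},
\qquad L=\min\{n,\log(m/d)\},
\]
for all $n$ and all levels from the median to the worst case. Thus the number of samples per domain need not grow with the dimension, and extreme quantiles need fewer samples per domain than central ones. For fixed $\alpha<1$ and $1\ll\log(1/\eps)\ll L$ we also find the exact leading constant. When $\log(m/d)\ll n$, the minimax loss is then $(1+o(1))\log(1/\eps)/\sqrt{n\log(m/d)}$.
\end{abstract}

\section{Introduction}
A predictor trained on data from some hospitals, cameras or users is usually deployed at others. Good average performance can hide failure on many of these domains, and good performance on all of them may be impossible. Eastwood et al.~\cite{qrm} therefore proposed \emph{probable domain generalization}, in which domains are random and the learner minimizes a high quantile of the domain risk.

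Their generalization bound \cite[Thms.~4.1 and D.1]{qrm} compares estimated and true quantiles uniformly over a class. It has an error in the quantile level, controlled by the number $m$ of domains, and an error in the risk, controlled by the number $n$ of samples per domain. The second is the uniform convergence error \emph{inside} each training domain. For a VC class it is of order $\sqrt{(d+\log m)/n}$, and the same term is needed in the later analysis of Dwork, Hu and Shao~\cite{dhs}. Such bounds are vacuous for $n<d$, however many domains there are. Small domains do occur: the molecular benchmark in~\cite{qrm} has over $40{,}000$ training domains with a few samples each.

A learner does not need to know the risk in any particular domain. It only needs the fraction of domains whose risk exceeds a threshold. We estimate this fraction directly, through polynomials of the risk that have unbiased estimators, and we show that no other method does better.

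\paragraph{Contributions.}
\begin{itemize}
\item \emph{A stronger generalization bound.} For bounded losses and any class with finite covering numbers, we give a two-sided uniform bound on quantile risks (Theorem~\ref{thm:upper}). It needs neither accurate estimates within domains nor smoothness of the risk distribution.
\item \emph{The minimax rate.} For every class of VC dimension $d\ge2$, its risk error is optimal up to a universal constant, jointly in $m,n,d,\eps$ and $\alpha$ (Theorem~\ref{thm:minimax}).
\item \emph{The exact constant.} For non-extreme quantiles we determine the minimax error up to a factor $1+o(1)$ (Theorem~\ref{thm:sharp}). To first order, it decreases with the number of domains until $m/d=4^n$ and is constant afterwards.
\end{itemize}

\section{Background: Quantile risk minimization}
\textbf{Setup.} A domain $e$ is a distribution of examples $(X,Y)$. Domains $e_1,\dots,e_m$ are drawn independently from an unknown law $\bbQ$, and we observe $n$ independent examples from each. The loss $\ell$ takes values in $[0,1]$, and $\calR^e(f)=\E_e\,\ell(f(X),Y)$. QRM minimizes, over $f$ in a class $\calF$, the quantile
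\[
q_f(\alpha)=\inf\{t:\Pr_{e\sim\bbQ}[\calR^e(f)\le t]\ge\alpha\}.
\]
Throughout, $\alpha\in[1/2,1]$ and $\beta=1-\alpha$. Logarithms are natural, $c$ and $C$ denote positive universal constants, and we assume the usual measurability conditions for empirical processes.

\medskip\noindent\textbf{Capacity.} Let $\calN(u)$ be the supremum, over finitely supported laws $P$, of the $L_1(P)$ covering number at radius $u$ of the functions $(x,y)\mapsto\ell(f(x),y)$, $f\in\calF$. If these functions have pseudo-dimension at most $d$, where $d\ge1$, then
\begin{equation}\label{eq:entropy}
\log\calN(u)\le Cd\log(2/u),\qquad 0<u\le1
\end{equation}
\cite{haussler}. This includes classifiers of VC dimension $d$ under the zero-one loss.

\medskip\noindent\textbf{Goal.} We want statistics $U_f$ such that, with high probability,
\begin{equation}\label{eq:goal}
q_f(\alpha-\eps)\ \le\ U_f\ \le\ q_f(\alpha)+\gamma\qquad\text{for all }f\in\calF .
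\end{equation}
Our $\gamma$ and $\eps$ correspond to $\epsilon_1$ and $\epsilon_2$ in \cite[Thm.~4.1]{qrm}, whose formal version concerns the left inequality. With both inequalities, a minimizer $\hat f$ of $U_f$ satisfies
\begin{equation}\label{eq:learn}
q_{\hat f}(\alpha-\eps)\le\inf_{f\in\calF}q_f(\alpha)+\gamma .
\end{equation}

\section{Debiased Quantile Risk Minimization}
\subsection{From empirical risks to unbiased polynomials}
Let $B_j(x)=\binom nj x^j(1-x)^{n-j}$. A polynomial of degree at most $n$ can be written as $p=\sum_{j=0}^ng_jB_j$, and the $g_j$ are its \emph{Bernstein coefficients}. For $\ell_1,\dots,\ell_n\in[0,1]$ define
\[
\tilde p(\ell_1,\dots,\ell_n)=\E\,g_{Z_1+\dots+Z_n},\qquad Z_j\sim\mathrm{Bernoulli}(\ell_j)\text{ independently}.
\]
If the $\ell_j$ are the losses of $f$ on an i.i.d.\ sample from $e$, then $\sum_jZ_j\sim\Bin(n,\calR^e(f))$. Hence $\tilde p$ is unbiased for $p(\calR^e(f))$. We apply this to approximate step functions, indexed by the grid $G=\{0,n^{-2},2n^{-2},\dots,1\}$.

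\begin{definition}\label{def:adm}
Polynomials $(p_t)_{t\in G}$ of degree at most $n$ are \emph{admissible with width $h$} if, for some $H\ge0$ with $\beta H\le\beta+\eps/8$,
\[
\one\{x>t+h\}-\eps/8\ \le\ p_t(x)\ \le\ H\,\one\{x>t\}+\eps/8
\qquad(x\in[0,1],\ t\in G).
\]
\end{definition}

Let $\hat S_f(t)$ be the average, over the $m$ training domains, of $\tilde p_t$ evaluated at the $n$ losses of $f$. Debiased QRM minimizes
\begin{equation}\label{eq:U}
U_f=\min\Bigl\{1,\ h+\min\{t\in G:\hat S_f(t)\le\beta+\eps/2\}\Bigr\},
\end{equation}
with $\min\emptyset=1$. A minimizer exists because $U_f$ takes finitely many values. The polynomials are given explicitly in Appendices~\ref{app:upper} and~\ref{app:sharp}.

\subsection{Theory: Generalization bound}
For $M>1$, put
\begin{equation}\label{eq:params}
a=\log\frac1\eps,\qquad L=\min\{n,\log M\},\qquad k=\sqrt{nL},\qquad
b=\min\Bigl\{L,\ \log\frac1{\min\{\beta,\eps\}}\Bigr\},
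\end{equation}
where $\log(1/0)=\infty$, and define
\[
\Gamma(M)=\min\Bigl\{1,\frac{a^2}{bk}\Bigr\}.
\]

\begin{theorem}[Uniform bound]\label{thm:upper}
Let $\eps\in(0,1/4]$ and $\delta\in(0,1)$. Suppose that $M\ge400(\beta+\eps)/\eps^2$ and
\begin{equation}\label{eq:M}
m\ge16M\Bigl[\log\calN\Bigl(\frac1{8Mn}\Bigr)+\log\frac{8n^2}{\delta}\Bigr].
\end{equation}
There are admissible polynomials, depending only on $(n,M,\alpha,\eps)$, such that for every $\bbQ$, with probability at least $1-\delta$, both \eqref{eq:goal} and \eqref{eq:learn} hold with $\gamma=C\,\Gamma(M)$.
\end{theorem}

One may read $M$ as the number of domains per unit of capacity. Under \eqref{eq:entropy} and for $m\ge2d$, condition \eqref{eq:M} holds with
\begin{equation}\label{eq:M0}
M=\frac{c\,m}{d\log(mn/d)+\log(1/\delta)},
\end{equation}
provided that this exceeds $1$. The level error $\eps$ can be as small as $C(\sqrt{\beta/M}+1/M)$. Since $M\ge1/\eps$, we always have $\Gamma(M)\le\sqrt{\log(1/\eps)/n}$. This already removes the dimension from the earlier risk error, and additional domains reduce the error further (Table~\ref{tab:rates}).

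\subsection{Theory: Minimax optimality}
Now let $\calF$ be a class of binary classifiers with the zero-one loss. Define $\gamma^*$ as the infimum of the $\gamma$ for which some algorithm achieves \eqref{eq:learn} with probability at least $9/10$ under every $\bbQ$. The algorithm may be randomized and may output any $\{0,1\}$-valued classifier, in $\calF$ or not.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\calF$ be any class of VC dimension $2\le d<\infty$. Let $n\ge1$, $\alpha\in[1/2,1]$ and $0<\eps\le10^{-4}$.
\begin{enumerate}
\item[(a)] If $\displaystyle\frac md\ge C\max\Bigl\{\frac{\beta+\eps}{\eps^2}\log\frac n\eps,\ \log^2n\Bigr\}$, then
\[
c\,\Gamma(m/d)\le\gamma^*\le C\,\Gamma(m/d).
\]
The lower bound needs only $m/d\ge1/\eps$.
\item[(b)] If $m/d\le c(\beta+\eps)/\eps^2$, then $\gamma^*\ge1/8$.
\end{enumerate}
\end{theorem}

Part (b) is a form of the classical VC lower bound. It shows that the condition on $m$ in (a) is necessary up to logarithmic factors.

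\begin{table}[h]
\centering
\caption{The order of $\gamma^*$ in Theorem~\ref{thm:minimax}(a). The rate $\Gamma$ interpolates between the two rows.}\label{tab:rates}
\medskip
\begin{tabular}{lcc}
\toprule
& $\log(1/\eps)\le n\le\log(m/d)$ & $n\ge\log(m/d)$\\
\midrule
$\alpha\le1-\eps$ & $\dfrac{\log(1/\eps)}{n}$ & $\dfrac{\log(1/\eps)}{\sqrt{n\log(m/d)}}$\\[3ex]
$\alpha=1$ & $\dfrac{\log^2(1/\eps)}{n^2}$ & $\dfrac{\log^2(1/\eps)}{\sqrt n\,\log^{3/2}(m/d)}$\\
\bottomrule
\end{tabular}
\end{table}

To state the exact constant, let
\[
\psi(\kappa)=(1+\kappa)\log(1+\kappa)+(1-\kappa)\log(1-\kappa)=2\sup_{v\ge0}\,(\kappa v-\log\cosh v).
\]
This is a convex increasing bijection from $[0,1]$ to $[0,\log4]$, and $\kappa^2\le\psi(\kappa)\le\kappa^2\log4$.

\begin{theorem}[Exact constant]\label{thm:sharp}
Consider any sequence of classes with $2\le d<\infty$ and of parameters along which $\eps\to0$ and, with $\Lambda=\log(m/d)>0$,
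\[
\log(1/\beta)=o(\log(1/\eps)),\qquad \log(1/\eps)=o(\min\{n,\Lambda\}),\qquad\log\log n=o(\Lambda).
\]
Then
\[
\gamma^*=(1+o(1))\frac{\log(1/\eps)}{k_*},\qquad\text{where}\quad
k_*=n\,\psi^{-1}\bigl(\min\{\Lambda/n,\log4\}\bigr).
\]
Debiased QRM attains this value, also in the uniform bound \eqref{eq:goal}.
\end{theorem}

The first condition holds for every fixed $\alpha<1$. If $\Lambda=o(n)$ then $k_*\sim\sqrt{n\Lambda}$, and $k_*=n$ exactly when $m/d\ge4^n$. The three theorems are proved in Appendices~\ref{app:upper}, \ref{app:lower} and~\ref{app:sharp}, respectively.

\section{Related work}
\textbf{Generalization to most domains.} The objective and its first generalization bound are due to Eastwood et al.~\cite{qrm}, who smooth the empirical domain risks with a kernel. Dwork, Hu and Shao~\cite{dhs} treat $\alpha=1$ and characterize the required number of domains, up to logarithms, by a domain shattering dimension. Their bound adapts to restricted families of domains, which ours does not, and it uses order $(d+\log(m/\delta))/\gamma^2$ samples per domain. Tsibulsky, Nevo and Shalit~\cite{tns} give bounds for set-valued predictors through a VC dimension defined on domains. Najafi et al.~\cite{najafi} certify the risk distribution of a given model under shifts of $\bbQ$.

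\medskip\noindent\textbf{Binomial mixtures.} For a single classifier, the error counts form a binomial mixture. Tian, Kong and Valiant~\cite{tkv} and Vinayak et al.~\cite{vkvk} estimate the mixing law in Wasserstein distance at rates $1/n$ and $1/\sqrt{n\log m}$, the latter for $n$ up to a power of $m$. The scale $1/k$, and the idea of balancing degree against the size of Bernstein coefficients, come from their work. A Wasserstein error of $1/k$ yields a quantile error of $1/(\eps k)$ for one predictor, where we obtain $a^2/(bk)$ uniformly over a class. Our Lemma~\ref{lem:coef} refines \cite[Lemma~4.4]{vkvk} by removing a factor $n+1$ and lowering the exponent. Brennan et al.~\cite{brennan} estimate the mass of a mixing law above a threshold, and Lee and Kennedy~\cite{lk} study smooth mixing densities.

\medskip\noindent\textbf{Polynomial methods.} Pairing unbiased polynomial estimators with moment-matching lower bounds is an established approach to nonsmooth functionals \cite{lns,cailow,wuyang}. Majority amplification of polynomial approximations is also standard (see, e.g.,~\cite{dgjsv}), and the advantage of one-sided approximation is known in reliable learning~\cite{kt}. The exact constant uses Dolph's window~\cite{dolph}. When $k_*=n$, it agrees with the exponent for approximating the sign function on two intervals~\cite{ey}.

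\section{Discussion}
\textbf{Why extreme quantiles need fewer samples per domain.} Polynomials of degree up to about $k$ can be estimated from the data. A bounded one needs a window of width about $a/k$ to rise from $\eps$ to $1$. When $\beta$ is very small, however, few domains lie above the quantile, and Definition~\ref{def:adm} lets the polynomial be large there. An overshoot of $\exp(cb)$ shortens the window to $a^2/(bk)$. The limits on $b$ come from the tail mass $\beta$, the sampling error and the degree.

\medskip\noindent\textbf{The capacity assumption.} Theorem~D.1 of~\cite{qrm} restricts $\calF$ only through generalization within the domains drawn from $\bbQ$. That alone is insufficient. Let each domain be a point mass at $(x,1)$ with $x$ uniform on $[0,1]$, and let $\calF$ consist of the indicators of finite sets. Empirical risks are exact, and every $f$ has risk $1$ almost surely. Yet some $f$ has risk $0$ on all training domains. With a Gaussian kernel of bandwidth $0.1$, its estimated $0.9$-quantile is below $0.13$ for every $m$, while all its true quantiles equal $1$. Some control across domains, such as \eqref{eq:M}, is therefore needed. Our comparisons with~\cite{qrm} refer to the rate stated there, specialized to VC classes.

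\section{Conclusion}
In probable domain generalization, the complexity of the class can be paid for entirely in domains. The remaining error from having few samples per domain is an approximation problem for polynomials. Its solution gives the minimax rate at every level from the median to the worst case, and the exact constant at non-extreme levels.

\appendix
\section{Generalization bound}\label{app:upper}
\textbf{Notation.} $T_r$ is the Chebyshev polynomial, so $T_r(\cos\theta)=\cos r\theta$ and $T_r(\cosh v)=\cosh rv$. We use Bernstein's classical growth bounds. A trigonometric polynomial of degree at most $K$ that is bounded by $1$ on $\mathbb R$ is bounded by $\ee^{K|\operatorname{Im}z|}$ at $z\in\mathbb C$. A polynomial of degree at most $K$ that is bounded by $1$ on $[-1,1]$ is bounded by $\ee^{Kv}$ on the ellipse $|z-1|+|z+1|=2\cosh v$, $v\ge0$.

\subsection{From polynomials to quantiles}
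\begin{lemma}[Relative deviations; Haussler~\cite{haussler}]\label{lem:h}
Let $\nu>0$ and $0<\rho<1$. Suppose a class of $[0,1]$-valued functions has $L_1$ covering number at most $N$ at radius $\rho\nu/8$ under every finitely supported law. With probability at least $1-4N\exp(-\rho^2\nu m/16)$, the mean $S$ of every function in the class and its average $\hat S$ over $m$ i.i.d.\ observations satisfy $|\hat S-S|\le\rho(\nu+\hat S+S)$.
\end{lemma}

\begin{lemma}\label{lem:master}
Let $M>1$ satisfy \eqref{eq:M}, and let $(p_t)$ be admissible with width $h$. Assume either that
\begin{enumerate}
\item[(i)] all Bernstein coefficients lie in $[0,1]$ and $M\ge400(\beta+\eps)/\eps^2$, or that
\item[(ii)] all Bernstein coefficients have absolute value at most $\eps\sqrt M/24$.
\end{enumerate}
Then \eqref{eq:goal} holds with $\gamma=h+n^{-2}$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
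The $m$ domain samples are i.i.d., and $\hat S_f(t)$ has mean $S_f(t)=\E\,p_t(\calR^e(f))$. Suppose first that the coefficients lie in $[0,1]$. Coupling the Bernoulli variables gives $|\tilde p_t(\ell)-\tilde p_t(\ell')|\le\sum_j|\ell_j-\ell'_j|$. Given a finitely supported law on domain samples, a $(u/n)$-cover of the losses under the average of its $n$ marginals therefore gives a $u$-cover of the statistics $\tilde p_t$. If $\rho^2\nu\ge1/M$, then also $\rho\nu\ge1/M$. Lemma~\ref{lem:h}, condition \eqref{eq:M} and a union bound over $|G|\le2n^2$ points then give, with probability at least $1-\delta$,
\[
|\hat S_f(t)-S_f(t)|\le\rho\bigl(\nu+\hat S_f(t)+S_f(t)\bigr)\qquad\text{for all }f,t.
\]
We deduce that
\begin{equation}\label{eq:dev}
|\hat S_f(t)-S_f(t)|\le\eps/4\quad\text{whenever}\quad\min\{\hat S_f(t),S_f(t)\}\le\beta+\eps .
\end{equation}
In case (i), take $\nu=\beta+\eps$ and $\rho=\eps/(20\nu)$. The deviation is at most $3\rho\nu/(1-\rho)\le\eps/4$. In case (ii), map $[-\eps\sqrt M/24,\eps\sqrt M/24]$ affinely onto $[0,1]$ and take $\nu=1$, $\rho=M^{-1/2}$. The deviation is at most $3\rho\cdot\eps\sqrt M/12=\eps/4$.

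Let $t$ be the least grid point with $t\ge q_f(\alpha)$. Then $S_f(t)\le\beta H+\eps/8\le\beta+\eps/4$. By \eqref{eq:dev}, $t$ passes the test in \eqref{eq:U}, so $U_f\le q_f(\alpha)+n^{-2}+h$. Conversely, any $t$ that passes has $S_f(t)\le\beta+3\eps/4$. Hence $\Pr[\calR^e(f)>t+h]\le\beta+\eps$, which gives $q_f(\alpha-\eps)\le U_f$.
\end{proof}

\subsection{The size of Bernstein coefficients}
\begin{lemma}\label{lem:coef}
Let $0<s<1$, and let $p=\sum_jg_jB_j$ have degree at most $K\le(1-s)n$. Then
\[
\max_j|g_j|\le\sqrt{\frac\pi s}\,\exp\Bigl(\frac{(1-s)n}2\,\psi\Bigl(\frac K{(1-s)n}\Bigr)\Bigr)\max_{[0,1]}|p| .
\]
\end{lemma}
\begin{proof}
Normalize $\max_{[0,1]}|p|=1$, and call the exponential factor $A$. Since $g_0=p(0)$ and $g_n=p(1)$, we may assume $0<j<n$. Put $x=j/n$, $D=1-x+x\ee^{i\phi}$ and $z=x\ee^{i\phi}/D$ for $|\phi|<\pi$. Then $D^np(z)=\sum_lg_lB_l(x)\ee^{il\phi}$, so
\[
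|g_j|B_j(x)\le\frac1{2\pi}\int_{-\pi}^{\pi}|D|^n|p(z)|\,d\phi .
\]
Define $v\ge0$ by $\cosh v=1/|D|=|z|+|1-z|$. Bernstein's bound, transferred to $[0,1]$, gives $|p(z)|\le\ee^{Kv}$. By the variational formula for $\psi$, it follows that $|D|^{(1-s)n}|p(z)|\le A$. Moreover,
\[
|D|^2=1-4x(1-x)\sin^2(\phi/2)\le\exp\bigl(-4x(1-x)\phi^2/\pi^2\bigr).
\]
Integrating $|D|^{sn}$ gives $|g_j|B_j(x)\le A\sqrt{\pi/(8snx(1-x))}$. The standard Stirling bound $B_j(j/n)\ge(8nx(1-x))^{-1/2}$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
We have $U_f\le1$ and $n^{-2}\le a^2/(bk)$. It therefore suffices to find admissible polynomials of width $O(a^2/(bk))$ to which Lemma~\ref{lem:master} applies. Note that $a>1$ and $b\le L\le k\le n$. Let $C_1$ be a sufficiently large universal constant.

\medskip\noindent\textbf{Case 1: $L\le C_1a$.} Take $h=\sqrt{2\log(8/\eps)/n}$ and $p_t(x)=\Pr[\Bin(n,x)>n(t+h/2)]$. Hoeffding's inequality gives admissibility with $H=1$, and the coefficients are $0$ or $1$. Since $bk\le(C_1a)^{3/2}\sqrt n$, we have $h=O(a^2/(bk))$.

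\medskip
In the other two cases $L>C_1a$. Our polynomials will have degree at most $k/8$ and satisfy $|p_t|\le\ee^{L/8}$ on $[0,1]$. By Lemma~\ref{lem:coef} with $s=1/2$, their coefficients are bounded by $3\ee^{L/32+L/8}\le3M^{1/4}$. This is at most $\eps\sqrt M/24$ because $M>\eps^{-C_1}$, so Lemma~\ref{lem:master}(ii) applies.

For an odd positive integer $J$, define the odd, nondecreasing polynomial
\[
u_J(y)=\frac1{4J}\int_0^y\Bigl(\frac{T_J(z)}z\Bigr)^2dz ,
\]
of degree $2J-1$. On $[-1,1]$ we have $|T_J(z)|=|\sin(J\arcsin z)|\le\min\{1,J|z|\}$. For $0\le z\le1/J$ we have $J\arcsin z\le\pi/2$, and so $|T_J(z)|\ge2Jz/\pi$. Consequently
\begin{equation}\label{eq:u}
|u_J|\le\tfrac12\ \text{ on }[-1,1],\qquad u_J(y)\ge Jy/10\ \text{ for }0\le y\le1/J .
\end{equation}

\noindent\textbf{Case 2: $b\le C_1a<L$.} Let $r=\lceil50\log(8/\eps)\rceil$, and let $J$ be the largest odd integer at most $k/(16r)$. For large $C_1$ this ratio is at least $1$, so $J\ge k/(48r)$. Put $h=2/J$. If $t+h\ge1$, take $p_t=0$. Otherwise take
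\[
p_t(x)=\Pr\bigl[\Bin\bigl(r,\tfrac12+u_J(x-t-1/J)\bigr)>r/2\bigr].
\]
This polynomial has degree at most $2Jr\le k/8$ and maps $[0,1]$ into $[0,1]$. By \eqref{eq:u}, the success probability is at most $0.4$ for $x\le t$ and at least $0.6$ for $x>t+h$. Hoeffding's inequality gives admissibility with $H=1$. Finally, $h=O(a/k)=O(a^2/(bk))$.

\medskip\noindent\textbf{Case 3: $b>C_1a$.} Here $\beta\le\ee^{-b}$. Let $r=\lfloor b/32\rfloor\ge b/64$, and let $J$ be the largest odd integer at most $k/(32r)$, so that $J\ge k/(96r)$. Put
\[
p_t(x)=\frac\eps8\,T_r\bigl(1+u_J(x-t)\bigr)^2,\qquad v=\frac{\log(32/\eps)}{2r},\qquad h=\frac{10v^2}J .
\]
The degree is at most $4Jr\le k/8$. For $0\le x\le t$, the argument of $T_r$ lies in $[1/2,1]$, so $p_t(x)\le\eps/8$. On $[0,1]$ we have $0\le p_t\le(\eps/8)9^r\le H:=(\eps/8)\ee^{b/8}$, and $\beta H\le\eps/8$.

For large $C_1$ we have $10v^2\le1$. If $x>t+h$, then \eqref{eq:u} gives $1+u_J(x-t)\ge1+v^2\ge\cosh v$. Thus $p_t(x)\ge(\eps/32)\ee^{2rv}=1$, and the family is admissible. Its width satisfies $h\le240\log^2(32/\eps)/(rk)=O(a^2/(bk))$. \qed

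\section{Minimax lower bounds}\label{app:lower}
\textbf{Notation.} For a signed measure $\mu$ on $[-1,1]$, write $\|\mu\|$ for its total variation norm, $\mu_\pm$ for its positive and negative parts, and $\check\mu$ for its reflection under $y\mapsto-y$. Put
\[
(\sfB\mu)_j=\int B_j\Bigl(\frac{1+y}2\Bigr)d\mu(y),\qquad j=0,\dots,n .
\]
We call $\mu$ \emph{$K$-null} if every polynomial of degree at most $K$ integrates to zero. In particular, $\sfB\mu=0$ for $n$-null $\mu$. We write $\mathsf H^2(p,q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$.

\subsection{Reduction to one measure}
\begin{lemma}\label{lem:red}
Let $0\le t<t'\le1/2$. Suppose that a nonnegative measure $\lambda$ on $[-1,1]$, of mass at most $1/2$, satisfies
\begin{enumerate}
\item[(i)] $\lambda((t,1])\le\beta$ and $\lambda((t,t'))\le\eps$;
\item[(ii)] $\check\lambda([t',1])-\lambda([t',1])\ge10\eps$;
\item[(iii)] $\mathsf H^2(\sfB\lambda,\sfB\check\lambda)\le d/(50m)$.
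\end{enumerate}
Then $\gamma^*\ge(1-t')(t'-t)/2$.
\end{lemma}
\begin{proof}
We use Assouad's argument. Let $x_0,\dots,x_{d-1}$ be shattered by $\calF$. For $u\in\{0,1\}^{d-1}$, define $\bbQ_u$ on three kinds of domain.
\begin{itemize}
\item Domains $(i,y)$, $1\le i<d$, have mass $\lambda(dy)/(d-1)$. With probability $t'$ the example is $(x_0,0)$. Otherwise the input is $x_i$, and the label differs from $u_i$ with probability $(1+y)/2$.
\item A noisy domain, of mass $\beta-\lambda((t,1])$, has input $x_0$ and a uniform label.
\item A clean domain, concentrated on $(x_0,0)$, takes the remaining mass, which is nonnegative since $\beta\le1/2$.
\end{itemize}
A classifier $f\in\calF$ with $f(x_0)=0$ and $f(x_i)=u_i$ for all $i\ge1$ has $q_f(\alpha)\le(1-t')(1+t)/2$.

Now let $f$ be any classifier, and let $\kappa$ be the fraction of indices $i\ge1$ with $f(x_i)\ne u_i$. Its risk is $1/2$ on the noisy domain. On $(i,y)$ its risk is at least $(1-t')(1+y)/2$ if $f(x_i)=u_i$, and at least $(1-t')(1-y)/2$ otherwise. By (i) and (ii),
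\[
\Pr\bigl[\calR^e(f)\ge(1-t')(1+t')/2\bigr]\ge\beta-\eps+10\eps\kappa .
\]
Thus $\kappa>1/5$ implies $q_f(\alpha-\eps)\ge(1-t')(1+t')/2$.

Draw $u$ uniformly. Reveal to the learner the kind of each training domain and, for a domain $(i,y)$, the index $i$ and $n$ independent labels at $x_i$. The original data can be simulated from this information, and the number of ones among these labels is sufficient. Flipping $u_i$ changes the law of the $m$ observations by squared Hellinger distance at most $m\,\mathsf H^2(\sfB\lambda,\sfB\check\lambda)/(d-1)\le1/25$. The total variation distance is therefore at most $1/5$. Every learner has $\E\kappa\ge2/5$, and so $\Pr[\kappa>1/5]\ge1/4$ for some $u$.
\end{proof}

\subsection{Null measures are hard to detect}
\begin{lemma}\label{lem:null}
Let $\mu$ be $K$-null with $K\ge1$ and $\|\mu\|\le1$, and let $v\ge1/K$. There is a probability measure $\sigma$ on $[-1,1]$ such that
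\[
|(\sfB\mu)_j|\le\tau\,(\sfB\sigma)_j\quad\text{for all }j,\qquad \tau=2(1+Kv)\ee^{-Kv}\cosh^nv .
\]
\end{lemma}
\begin{proof}
Assume $\mu\ne0$. Let $\varphi$ be the even function that equals $1/\cosh(vx)$ for $x\ge K$, and equals the tangent line to this function at $K$ for $0\le x\le K$. Since $1/\cosh$ is convex on $[1,\infty)$, $\varphi$ is convex on $[0,\infty)$ and decreases to $0$. By P\'olya's criterion, $\varphi/\varphi(0)$ is the characteristic function of a symmetric random variable $\xi$. Also $\varphi(0)\le2(1+Kv)\ee^{-Kv}$.

Substitute $y=\cos\theta$ with $\theta\in[0,\pi]$. Then $B_j((1+y)/2)$ becomes the cosine polynomial
\[
P_j(\theta)=\binom nj\cos^{2j}(\theta/2)\sin^{2(n-j)}(\theta/2).
\]
For each integer $l\ge0$,
\[
\varphi(0)\,\E\operatorname{Re}\cos\bigl(l(\theta+\xi+iv)\bigr)=\varphi(l)\cosh(lv)\cos l\theta .
\]
The multiplier $\varphi(l)\cosh(lv)$ equals $1$ for $l>K$, and $\cos l\theta$ integrates to zero for $l\le K$. Therefore
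\[
(\sfB\mu)_j=\varphi(0)\int\E\operatorname{Re}P_j(\theta+\xi+iv)\,d\mu .
\]
The squared moduli of $\cos((\theta+iv)/2)$ and $\sin((\theta+iv)/2)$ are $(\cosh v\pm\cos\theta)/2$. Hence
\[
|P_j(\theta+iv)|=\cosh^nv\cdot B_j\Bigl(\frac12+\frac{\cos\theta}{2\cosh v}\Bigr).
\]
Take $\sigma$ to be the law of $\cos(\theta+\xi)/\cosh v$, with $\theta$ drawn from $|\mu|/\|\mu\|$ independently of $\xi$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\textbf{Upper bound in (a).} Put $X=m/d$ and $Y=(\beta+\eps)/\eps^2\le\eps^{-2}$. With $\delta=1/10$, \eqref{eq:M0} allows $M=cX/\log(Xn)$, which increases with $X$. So $X\ge CY\log(n/\eps)$ gives $M\ge400Y$ when $C$ is large. Also $X\ge\log^2n$ gives $M\ge c\sqrt X/2$. Hence $\log X\le C\log M$ and $\Gamma(M)\le C\,\Gamma(X)$. Apply Theorem~\ref{thm:upper}.

\medskip\noindent\textbf{Lower bound in (a).} Assume $d/m\le\eps$. Let $\Lambda=\log(m/d)$ and use \eqref{eq:params} with $M=m/d$. Set
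\[
K=\min\{n,\lceil3\sqrt{n\Lambda}\rceil\},\qquad
\zeta=\max\{\min\{\beta,\eps\},d/m\},\qquad
r=\min\{K,\lceil2\log(1/\zeta)\rceil\}.
\]
Then $\zeta\le\eps$, $K\le4k$ and $r\le3b$. Every $K$-null $\mu$ with $\|\mu\|\le1$ satisfies
\begin{equation}\label{eq:tv}
\|\sfB\mu\|_1\le8(d/m)^2 .
\end{equation}
This is trivial for $K=n$. Otherwise Lemma~\ref{lem:null} with $v=K/n$ gives the bound $2(1+K^2/n)\ee^{-K^2/(2n)}\le8\ee^{-K^2/(4n)}\le8\ee^{-2\Lambda}$.

\emph{Step 1: a local $r$-null measure.} Put
\[
t=\frac r{15K},\qquad z=\min\Bigl\{1,\frac{a^2}{16r^2}\Bigr\},\qquad t'=t(1+z)\le\frac2{15}.
\]
Let $y_0,\dots,y_r\in[0,t]$ be the points where $T_r(2y/t-1)=\pm1$. Let $w_0,\dots,w_r$ be the values at $t'$ of the corresponding Lagrange basis polynomials. The sign of $w_i$ is $T_r(2y_i/t-1)$, so
\[
\sum_i|w_i|=T_r(1+2z)\le\ee^{2r\sqrt z}\le\eps^{-1/2}.
\]
The measure $\nu=11\eps(\delta_{t'}-\sum_iw_i\delta_{y_i})$ is $r$-null and supported on $[0,2t]$. Its norm is at most $22\sqrt\eps\le1/4$.

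\emph{Step 2: a small correction makes it $K$-null.} Let $p=\sum_jc_jy^j$ have degree at most $K$ and be bounded by $1$ on $[-1,1]$. Bernstein's bound gives $|p|\le\ee^{KR}$ on the complex circle $|y|=R$. Cauchy's estimate with $R=j/K$ then gives $|c_j|\le(\ee K/j)^j$. Hence
\[
\Bigl|\int p\,d\nu\Bigr|\le\sum_{j>r}\Bigl(\frac{2t\ee K}j\Bigr)^j\le\sum_{j>r}\Bigl(\frac{2\ee}{15}\Bigr)^j\le\ee^{-r}.
\]
If $r<K$ this is at most $\zeta^2$, and if $r=K$ the integral is zero. By the Hahn--Banach and Riesz theorems, there is a signed measure $\rho$ on $[-1,1]$ with $\|\rho\|\le\zeta^2$ such that $\nu-\rho$ is $K$-null.

Let $\omega=\nu-\rho$ if $\zeta=\min\{\beta,\eps\}$. Otherwise $\zeta=d/m$, and we let $\omega=\nu$. In both cases, by \eqref{eq:tv},
\[
\|\omega\|\le\tfrac12,\qquad\|\omega-\nu\|\le\min\{\beta,\eps\},\qquad\|\sfB\omega\|_1\le9(d/m)^2 .
\]

\emph{Step 3: the reduction.} Take $\lambda=\omega_-+\check\omega_+$. It has mass $\|\omega\|$, and $\check\lambda-\lambda=\omega-\check\omega$. Since $\nu$ is nonnegative on $(t,1]$ and vanishes on $[-1,-t)$, we have $\lambda((t,1])\le\|\omega-\nu\|$. This gives (i) of Lemma~\ref{lem:red}. For (ii), $\omega([t',1])-\omega([-1,-t'])\ge11\eps-\eps$. For (iii),
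\[
\mathsf H^2(\sfB\lambda,\sfB\check\lambda)\le2\|\sfB\omega\|_1\le18(d/m)^2\le d/(50m).
\]
Thus $\gamma^*\ge tz/4$. Either $r=K$ or $r\ge2a$, and in both cases
\[
\frac{tz}4\ge\frac1{60}\min\Bigl\{1,\frac{a^2}{16rK}\Bigr\}\ge c\,\Gamma(m/d).
\]

\noindent\textbf{Part (b).} Use Lemma~\ref{lem:red} with $t=0$, $t'=1/2$ and $\lambda=\frac\beta4\delta_{1/2}+(\frac\beta4+10\eps)\delta_{-1/2}$. Conditions (i) and (ii) are immediate. By data processing,
\[
\mathsf H^2(\sfB\lambda,\sfB\check\lambda)\le\frac{2(10\eps)^2}{\beta/2+10\eps}\le\frac{400\eps^2}{\beta+\eps},
\]
so (iii) holds if $m/d\le(\beta+\eps)/(20000\eps^2)$. \qed

\section{The exact constant}\label{app:sharp}
We prove Theorem~\ref{thm:sharp}. Fix $s\in(0,1/10)$. Inequalities below are understood to hold sufficiently far along the sequence. The bounds on $\psi$ give $\min\{n,\Lambda\}/2\le k_*\le\sqrt{n\Lambda}$. In particular, $a\to\infty$ and $a=o(k_*)$.

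\subsection{Upper bound}
Let $K=\lfloor(1-3s)k_*\rfloor$, $h=(1+3s)a/K$ and $N=\lfloor1/h\rfloor$. Then $h\to0$ and $N=o(k_*)$. Consider the product of Dolph's window and a Fej\'er kernel,
\[
\Phi(\theta)=T_K\Bigl(\frac{\cos(\theta/2)}{\cos(h/2)}\Bigr)^2\Bigl(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Bigr)^2 .
\]
It is an even, nonnegative trigonometric polynomial of degree at most $K+N\le(1-s)^2k_*$.

For $h\le|\theta|\le\pi$ the first factor is at most $1$, so the integral of $\Phi$ over this set is at most $2\pi/N\le4\pi h$. For $|\theta|\le sh$ the second factor is at least $4/\pi^2$, and the argument of $T_K$ is at least
\[
\frac{\cos(sh/2)}{\cos(h/2)}=1+\frac{(1-s^2)h^2}8+O(h^4)\ge\cosh\frac{(1-s)h}2 .
\]
The first factor is then at least $\ee^{(1-s)Kh}/4\ge\eps^{-1-s}/4$. If $\xi$ has density proportional to $\Phi$ on $[-\pi,\pi]$, it follows that $\Pr[|\xi|>h]\le C\eps^{1+s}/s\le\eps/8$.

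Define $p_t$ by
\[
p_t\bigl(\sin^2(\theta/2)\bigr)=\Pr\bigl[\sin^2((\theta+\xi)/2)>t+h/2\bigr].
\]
The right side is a multiple of the convolution of $\Phi$ with an even function, so $p_t$ is a polynomial of degree at most $(1-s)^2k_*$. Since $\sin^2(\theta/2)$ is $\frac12$-Lipschitz, the family is admissible with width $h$ and $H=1$.

By Lemma~\ref{lem:coef} and the convexity of $\psi$, the coefficients are at most $\sqrt{\pi/s}\,\ee^{(1-s)\Lambda/2}$ in absolute value. The choice \eqref{eq:M0} with $\delta=1/10$ has $\log M=(1-o(1))\Lambda$, because $\log\log n=o(\Lambda)$. Since $a=o(\Lambda)$, Lemma~\ref{lem:master}(ii) applies. It gives \eqref{eq:goal} with
\begin{equation}\label{eq:sharpup}
\gamma=h+n^{-2}\le(1+Cs)\,a/k_* .
\end{equation}

\subsection{Lower bound}
Now put
\[
K=\min\{n,\lceil(1+s)k_*\rceil\},\qquad h=(1-3s)a/K,\qquad t=s,\qquad t'=s+2h .
\]
Let $I=[-1,1]\setminus\{y:t<|y|<t'\}$ and $\chi(y)=\one\{y\ge t'\}-\one\{y\le-t'\}$. Let $\eta>0$ be the uniform distance on $I$ from $\chi$ to the polynomials of degree at most $K$.

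\medskip\noindent\emph{Step 1: $\eta\ge s\,\eps^{1-s}/8$.} Let $p$ be a best approximant and $P(\theta)=p(\cos\theta)$. The set $\{\theta\in\mathbb R:\cos\theta\notin I\}$ consists of open intervals, which we call gaps. They have length at most $(2+s)h$ and mutual distance at least $2s$. The trigonometric polynomial
\[
D(\theta)=\frac{P(\theta+sh)-P(\theta)}{2\eta}
\]
satisfies $|D(\theta)|\le1$ whenever $[\theta,\theta+sh]$ misses the gaps. So $|D|\le1$ outside a union of open intervals of length $2h'$, where $h'=(1+s)h$, with mutual distance at least $s$.

Let $A=\max_{\mathbb R}|D|$. We claim that $\log A\le(1+2s)Kh$, and may assume $A>1$. The maximum is then attained at a point $\theta_0$ in one of these intervals, which we translate to $(-h',h')$. With $r=\lceil\log A\rceil$, set
\[
F(z)=D(z)\Bigl(\frac{\sin(\ee(z-\theta_0)/s)}{\ee(z-\theta_0)/s}\Bigr)^r,\qquad K'=K+\frac{r\ee}s .
\]
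On the other intervals the second factor has modulus at most $\ee^{-r}$. Hence $|F|\le1$ on the two real rays $|z|\ge h'$. Also $|F(z)|\le A\ee^{K'|\operatorname{Im}z|}$ on $\mathbb C$.

Off the two rays, the principal square root satisfies $\operatorname{Re}\sqrt{h'^2-z^2}\ge|\operatorname{Im}z|$. The function $\log|F(z)|-K'\operatorname{Re}\sqrt{h'^2-z^2}$ is therefore subharmonic and bounded above there. Its upper limit is at most $0$ at every finite boundary point. By the Phragm\'en--Lindel\"of principle, it is at most $0$. Evaluating at $\theta_0$ gives
\[
\log A\le K'h'\le Kh'+(1+\log A)\,\ee h'/s .
\]
Since $h\to0$ and $Kh\to\infty$, the claim follows.

A gap can be crossed in at most $3/s$ steps of length $sh$, and $P$ changes by at least $1-2\eta$ on the way. Thus $1-2\eta\le(6\eta/s)\ee^{(1+2s)Kh}$. As $(1+2s)(1-3s)\le1-s$, this gives $\eta\ge s\,\eps^{1-s}/8$.

\medskip\noindent\emph{Step 2: a hard measure.} By duality there is a $K$-null measure $\mu$ on $I$ with $\|\mu\|=1$ and $\int\chi\,d\mu=\eta$. Put $\omega=\beta\mu/2$. We claim that, for some probability measure $\sigma$,
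\begin{equation}\label{eq:tau}
|(\sfB\omega)_j|\le\tau(\sfB\sigma)_j\ \text{ for all }j,\qquad\tau^2\le\ee^{-(1+s-o(1))\Lambda}.
\end{equation}
If $K=n$, take $\tau=0$. Otherwise $n\psi(k_*/n)=\Lambda$, and convexity gives $n\psi(K/n)\ge(1+s)\Lambda$. Apply Lemma~\ref{lem:null} with $v=\operatorname{artanh}(K/n)$. This is allowed since $Kv\ge K^2/n\to\infty$, and it gives $\tau=2(1+Kv)\ee^{-n\psi(K/n)/2}$. If $K\le n/2$, then $Kv\le2K^2/n=O(\Lambda)$. If $K>n/2$, then $n=O(\Lambda)$ and $Kv\le n\log(2n)=O(\Lambda^2)$. This proves \eqref{eq:tau}.

\medskip\noindent\emph{Step 3: the reduction.} Take
\[
\lambda=\omega_-+\check\omega_++\frac\eps2(\sigma+\check\sigma).
\]
Since $\beta=\eps^{o(1)}$, its mass is $\beta/2+\eps\le\beta\le1/2$. Only the last term can charge $(t,t')$. So (i) of Lemma~\ref{lem:red} holds. The difference in (ii) equals $\int\chi\,d\omega=\beta\eta/2$, which is at least $10\eps$ by Step 1. For (iii), \eqref{eq:tau} and its reflection give
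\[
\mathsf H^2(\sfB\lambda,\sfB\check\lambda)\le\sum_j\frac{(\sfB\omega-\sfB\check\omega)_j^2}{(\sfB\lambda)_j}\le\frac{4\tau^2}\eps=o(d/m),
\]
with $0/0=0$, because $a=o(\Lambda)$. Hence $\gamma^*\ge(1-t')h\ge(1-Cs)\,a/k_*$. Combining this with \eqref{eq:sharpup} and letting $s\downarrow0$ proves Theorem~\ref{thm:sharp}. \qed

\section{Limitations}
We assume bounded losses and independent domains, and the lower bounds concern binary classification with $\eps\le10^{-4}$. The two parts of Theorem~\ref{thm:minimax} leave a logarithmic window in $m$. At extreme quantiles we determine the rate but not the leading constant. The results are statistical: we do not give an efficient way to minimize \eqref{eq:U} over $\calF$, and we report no experiments.

\end{document}
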